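\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumptionE}{Assumption E}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\VC}{\operatorname{VC}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HT}{\mathcal{H}^{T}_{W,L,r}}
\newcommand{\FT}{\mathcal{F}^{T}_{W,L}}

\title{On the VC dimension of group convolutional neural networks\\ with local symmetries: an area law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
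The known bounds on the Vapnik-Chervonenkis (VC) dimension of ReLU Group Convolutional Neural Networks (GCNNs) are logarithmic in the resolution $r$ and do not depend on the structure of the group. We show that both features are lost when the network is max-pooled over local transformations of its input, such as gauge transformations or pixelwise deformations. For every finite group, networks with $W$ weights, fixed kernel size and a sufficiently large fixed depth then have VC dimension $Wr/D$ up to logarithmic factors, where $D$ is the diameter of the Cayley graph defined by the kernel. For $d$-dimensional images, $d\geq2$, and a wide range of depths $L$, we obtain the exact order $WL\,r^{1-1/d}$. The sample complexity is thus proportional to the area of a cross-section of the image. For fully connected networks it is proportional to the volume. At equal depth and equal number of weights, convolution therefore reduces the sample complexity by a factor equal to the diameter of the group, up to logarithms.
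\end{abstract}

\section{Introduction}
Group Convolutional Neural Networks (GCNNs) extend the weight sharing of Convolutional Neural Networks (CNNs) from translations to general groups \citep{cohen2016}. They encode \emph{global} symmetries, in which one group element moves the whole input. Many transformations that preserve a label are instead \emph{local}, that is, they can be chosen separately at every position. Examples are small deformations of an image \citep{mallat2012,bietti2021} and changes of gauge in a feature field \citep{cohen2019}. A common way to account for a family of transformations is to maximize the score over all transformed inputs. This is done in elastic matching \citep{keysers2007}, transformation-invariant pooling \citep{laptev2016} and max filtering \citep{cahill2022}. The same maximum appears in the loss of adversarial training.

The reason for building in such structure is the hope of learning from fewer examples. \citet{sepliarskaia2024} examined this for global symmetries. For GCNNs with $W$ weights, $L$ layers and resolution $r$, they proved a VC bound of order $WL\log(Wr)$. They also showed that the VC dimension is at least of order $W\log r$, and at least of the order attained by deep feedforward neural networks (DNNs) of the same size. In these results, symmetry costs a logarithm, all groups of the same order behave alike, and convolution brings no gain at a fixed number of weights.

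We show that none of these three conclusions extends to local symmetries. After max-pooling over local transformations, the VC dimension is governed by the ratio
\[
\frac{\text{order of the group}}{\text{diameter of its Cayley graph}}.
\]
As a function of the resolution, it is polylogarithmic for sequences, of exact order $r^{1/2}$ for images, of exact order $r^{2/3}$ for volumes, and $r^{1-o(1)}$ on non-abelian simple groups. For DNNs it is of order $r$ in all these cases.

Earlier VC bounds for piecewise polynomial networks with shared weights are logarithmic in the size of the input. This includes shallow GCNNs \citep{petersen2024}, CNNs with max-pooling of feature maps \citep{walter2021,kohler2023} and the transformers of \citet{yang2026}. For a maximum over transformed inputs, the general bounds of \citet{sabato2012} and \citet{attias2019} lose the logarithm of the number of transformations, which is a factor of order $r$ here. \citet{cullina2018} showed that such a maximum can raise the VC dimension of a specially designed class arbitrarily, and that for halfspaces and norm balls it does not raise it. We know of no earlier result that locates the answer for convolutional networks between $\log r$ and $r$.

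Our proofs draw on parametric optimization. There, the number of optimal solutions along a line of objectives can be superpolynomial \citep{carstensen1983,kortenkamp1997}. It is polynomial for many problems on graphs of bounded treewidth \citep{fernandez1994}, and for graphical models with discrete observations and a fixed number of parameters \citep{elizalde2007}. Further tools are credited where they are used.

\section{GCNNs with local symmetries}

\subsection{Group theoretic concepts}
Let $G$ be a finite group with identity $e$. Its order $r\geq2$ is the \emph{resolution}. The kernels are supported on a generating set $S\subseteq G$ with $k$ elements, where $e\in S$ and $S^{-1}=S$. The \emph{Cayley graph} joins $g$ and $gs$ for all $s\in S\setminus\{e\}$. We write $\dist$ for its graph distance, so that $gS^\rho$ is the ball of radius $\rho$ around $g$, and
\[
D:=\max_{g\in G}\dist(e,g)
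\]
for its diameter. A set is \emph{$\rho$-separated} if any two of its elements have distance at least $\rho$. Logarithms are to base two, and $[n]:=\{0,\ldots,n-1\}$.

\subsection{GCNN architecture}
We use the architecture of \citet{sepliarskaia2024}, with the indicator functions of the elements of $S$ as kernel basis. The input is a function $f=(h_{0,1},\ldots,h_{0,m_0}):G\to\R^{m_0}$. With $\sigma(x)=\max\{x,0\}$, layer $\ell$ computes the feature maps
\begin{equation}\label{eq.layer}
h_{\ell,j}(g)=\sigma\bigg(\sum_{i=1}^{m_{\ell-1}}\sum_{s\in S}w^{(\ell)}_{ijs}\,h_{\ell-1,i}(gs)-b^{(\ell)}_j\bigg),\qquad j=1,\ldots,m_\ell.
\end{equation}
A network with $L$ layers has $\sum_{\ell=1}^Lm_\ell(km_{\ell-1}+1)$ parameters and returns
\[
h(f)=\sum_{g\in G}\sum_{i=1}^{m_L}h_{L,i}(g).
\]
For given $G$, $S$ and $m_0$, let $\mathcal H_{W,L,r}$ be the set of all such networks with at most $W$ parameters and at most $L$ layers. We always assume $W\geq\max\{L,2\}$.

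\subsection{Pooling over local transformations}
Let $\Sigma$ be a set with $q\geq2$ elements and let $\Psi$ be any fixed function. Each field $\tau:G\to\Sigma$ defines a \emph{local transformation}
\begin{equation}\label{eq.local}
(T_\tau f)(g):=\Psi\big((\tau(gs))_{s\in S},(f(gs))_{s\in S}\big)\in\R^{m_0}.
\end{equation}
The \emph{pooled network} and the pooled class are
\[
h^T(f):=\max_{\tau:G\to\Sigma}h(T_\tau f),\qquad \HT:=\{h^T:h\in\mathcal H_{W,L,r}\}.
\]
Pooling adds no parameters, and $h^T$ is still $G$-invariant. If the $T_\tau$ form a group, then $h^T$ is invariant under this group as well. This is the case in the first two of the following examples.
\begin{enumerate}
\item \emph{Gauge transformations.} $\Sigma$ is a non-trivial finite group of orthogonal matrices and $(T_\tau f)(g)=\tau(g)f(g)$.
\item \emph{Lattice gauge fields.} The channels are indexed by $s\in S\setminus\{e\}$, $\Sigma=\{-1,1\}$, and $(T_\tau f)_s(g)=\tau(g)f_s(g)\tau(gs)$.
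\item \emph{Deformations.} $\Sigma=S$ and $(T_\tau f)(g)=f(g\tau(g))$, as in the image distortion model of \citet{keysers2007}.
\item \emph{Quantized perturbations.} $\Sigma=\{-j,\ldots,j\}^{m_0}$ and $(T_\tau f)(g)=f(g)+\epsilon\tau(g)$, where $j\geq1$ and $\epsilon>0$ is one gray level.
\end{enumerate}

The upper bounds hold for every rule \eqref{eq.local}. For the lower bounds we must exclude trivial rules, and we ask that isolated pixels can be erased. Given an interval $I$, a \emph{spike input} is an input whose first channel has values $v_x\in I$ at the points $x$ of a $3$-separated set $X$, and whose other entries are all zero.

\begin{assumptionE}
There is a compact interval $I$ of positive length such that, for every spike input $f$, the first channel $v^\tau$ of $T_\tau f$ has the following properties.
\begin{itemize}
\item[(a)] If $v^\tau(g)\in I$, then $v^\tau(g)=v_x$ for some $x\in X$ with $\dist(x,g)\leq1$.
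\item[(b)] For every $X'\subseteq X$ there is a field $\tau$ with $\{g:v^\tau(g)\in I\}=X'$.
\end{itemize}
\end{assumptionE}

The point $x$ in (a) is unique, and we say that $g$ \emph{shows} $x$. All four examples satisfy the assumption, with fields in (b) that are trivial outside $X\setminus X'$. In the first, number the channels so that $\Sigma$ moves the first unit vector, and take $I=[1,1+\eta]$ with $\eta$ small. In the second and third take $I=[1,2]$, and in the fourth $I=[\epsilon/3,2\epsilon/3]$.

\subsection{CNNs and deep feedforward neural networks}
The choice $G=\Z_n^d$ and $S=\{-1,0,1\}^d$ gives CNNs with filters of side length three and periodic padding. We call this case \emph{the grid}. It has $r=n^d$ and $D=\lfloor n/2\rfloor$.

For comparison, let $\mathcal F_{W,L}$ be the set of fully connected ReLU networks with one output, at most $W$ parameters and at most $L$ layers, which read $f$ as a vector in $\R^{rm_0}$. Pooling them in the same way gives the class $\FT$.

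\section{VC dimension of GCNNs with local symmetries}

\begin{definition}[VC dimension]
Let $\sign(x)=1$ for $x>0$ and $\sign(x)=-1$ otherwise. A class $\mathcal H$ of real-valued functions shatters the inputs $f_1,\ldots,f_m$ if the vectors $(\sign(h(f_i)-b))_{i\leq m}$, with $h\in\mathcal H$ and $b\in\R$, exhaust $\{-1,1\}^m$. The largest size of a shattered set is denoted by $\VC(\mathcal H)$.
\end{definition}

At fixed accuracy and confidence, this is the order of the number of examples that are necessary and sufficient for distribution-free learning \citep{anthony1999}.

\begin{theorem}[Upper bound]\label{upper}
Consider any rule \eqref{eq.local}.
\begin{itemize}
\item[(i)] There is a universal constant $C$ such that, for all $G$ and $S$,
\[
\VC(\HT)\leq CWL\Big(\frac rD\,(L+\log^3r)\log q+\log W\Big).
\]
\item[(ii)] On the grid with $d\geq2$ and $L\leq\sqrt n$, and with $C$ depending only on $d$,
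\[
\VC(\HT)\leq CWL\big(n^{d-1}\log q+\log W\big).
\]
\end{itemize}
\end{theorem}

\begin{theorem}[Lower bound]\label{lower}
Suppose that Assumption E holds.
\begin{itemize}
\item[(i)] There are a universal constant $\gamma$ and constants $c,C>0$, depending only on $k$ and $m_0$, such that for all $G$ and $S$, and whenever $W,L,r\geq C$,
\[
\VC(\HT)\geq c\,\frac{Wr}{D\log^\gamma r}.
\]
\item[(ii)] On the grid with $d\geq2$, there are $c,C>0$, depending only on $d$ and $m_0$, such that for $n\geq C$, $84\leq L\leq\sqrt n$ and $W\geq CL$,
\[
\VC(\HT)\geq c\,WLn^{d-1}.
\]
\end{itemize}
Each bound is attained by a single architecture.
\end{theorem}

On the grid, the two theorems agree in all three parameters.

\begin{corollary}[Area law]
In the setting of Theorem~\ref{lower}(ii), let $\log W\leq n^{d-1}$. Then, with constants depending only on $d$, $m_0$ and $q$,
\[
c\,WL\,r^{1-1/d}\leq\VC(\HT)\leq C\,WL\,r^{1-1/d}.
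\]
\end{corollary}

Up to a constant, $Lr^{1-1/d}$ is the number of pixels in a slab that cuts the image in two and is as thick as the receptive field.

For general groups, fix $k$, $m_0$, $q$ and a sufficiently large depth, and let $W\geq C$ be at most polynomial in $r$. The two theorems then give
\begin{equation}\label{eq.law}
\VC(\HT)=\frac{Wr}{D}\,(\log r)^{\pm O(1)}.
\end{equation}
The table lists some cases, without constants and logarithmic factors.
\begin{center}
\begin{tabular}{llll}
\toprule
Group & Kernel support & $D$ & $\VC/W$\\
\midrule
$\Z_r$ & $\{0,\pm1\}$ & $r$ & $1$\\
$\Z_r$ & $\{0,\pm1,\pm\lceil\sqrt r\,\rceil\}$ & $r^{1/2}$ & $r^{1/2}$\\
$\Z_n^2\rtimes\Z_4$ & unit shifts and quarter turns & $r^{1/2}$ & $r^{1/2}$\\
$\Z_n^d$ & $\{-1,0,1\}^d$ & $r^{1/d}$ & $r^{1-1/d}$\\
non-abelian simple & any of bounded size & $r^{o(1)}$ & $r^{1-o(1)}$\\
\bottomrule
\end{tabular}
\end{center}
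The diameter bound in the last row is due to \citet{breuillard2016}. By the first two rows, adding one pair of dilated kernel entries can raise the sample complexity from polylogarithmic to polynomial in $r$.

We next compare with fully connected networks.

\begin{proposition}\label{dnn}
Suppose that Assumption E holds. There are $c,C>0$, depending only on $k$ and $m_0$, such that for $r\geq C$, $L\geq5$ and $W\geq Cr^2$,
\[
c\,Wr\leq\VC(\FT)\leq CWL(r\log q+\log W).
\]
\end{proposition}

In the setting of \eqref{eq.law}, and for $W\geq Cr^2$, it follows that
\[
\frac{\VC(\FT)}{\VC(\HT)}=D\,(\log r)^{\pm O(1)}.
\]

\begin{remark}\label{rem.variants}
The polynomial growth is caused by the maximum. If it is replaced by the average over $\tau$, the VC dimension is $O(\log r)$ for fixed $W,L,k,q$. If it is replaced by the minimum, Theorem~\ref{upper} remains valid. Both facts are shown in the proof of Lemma~\ref{counting}.

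The robust loss of $\sign(h-b)$ under the perturbations $T_\tau$ is the indicator of $\max_\tau h(T_\tau f)>b$ for the label $-1$, and of $\min_\tau h(T_\tau f)\leq b$ for the label $1$. Splitting a shattered set by label shows that both theorems also hold for the adversarial VC dimension of \citet{cullina2018}. That quantity controls uniform convergence of the robust loss. Robust learners that may leave the class can avoid it \citep{montasser2026}.
\end{remark}

\section{Proof sketch of Theorem~\ref{upper}}
For a fixed input, the pooled output is a piecewise polynomial in the parameters, and we count its pieces by the method of \citet{bartlett1998,bartlett2019}. Comparing all $q^r$ fields at once would cost a factor $r$. We compute the maximum by dynamic programming instead. Each step then compares only the restrictions of $\tau$ to the boundary of a region.

Put $R:=L+1$. The contribution of position $g$ to $h(T_\tau f)$ depends only on the values of $\tau$ on $gS^R$. For $X\subseteq G$, define
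\[
X^+:=XS^R,\qquad\partial X:=X^+\cap(G\setminus X)^+.
\]
A \emph{hierarchy} is a sequence of partitions $\mathcal P_0,\ldots,\mathcal P_J$ of $G$ such that $\mathcal P_0=\{G\}$, all parts of $\mathcal P_J$ are singletons, and each part of $\mathcal P_{j-1}$ is the union of at most two parts of $\mathcal P_j$. Let $\beta_j:=\max_{X\in\mathcal P_j}|\partial X|$.

\begin{lemma}\label{counting}
There is a universal constant $C$ such that, for every hierarchy,
\[
\VC(\HT)\leq CW\bigg((L+J+\log r)^2+L\log W+\Big(L|S^R|+\sum_{j=1}^J\beta_j\Big)\log q\bigg).
\]
\end{lemma}

On the grid, we halve boxes. The boundaries shrink geometrically until the boxes reach the size of the receptive field, which gives part (ii). In a general group, a large diameter forces all balls to be small, because many disjoint translates fit along a geodesic. The region growing technique of \citet{leighton1999} turns this into small cuts.

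\begin{lemma}\label{splitting}
For every integer $\rho\geq1$ we have $|S^\rho|\leq3\rho r/D$. Every $X\subseteq G$ with $|X|\geq2$ has a partition $X=X_1\cup X_2$ with
\[
|X_i|\leq\tfrac78|X|\qquad\text{and}\qquad|\partial X_i|\leq|\partial X|+24R\,\frac rD\log r,\qquad i=1,2.
\]
\end{lemma}

Repeated splitting yields part (i). Complete proofs are given in the supplementary material.

\section{Proof sketch of Theorem~\ref{lower}}
As in the bit extraction technique of \citet{bartlett2019}, we store $N$ labels as the binary digits of a parameter $\lambda$. A network of small depth cannot extract that many digits. However, the field $\tau$ can propose a number $z$, and the network can reward it with
\begin{equation}\label{eq.parabola}
2\lambda z-z^2-\lambda^2=-(z-\lambda)^2.
\end{equation}
If the input forces the $i$-th digit of $z$ to be one, the maximal reward is zero exactly when the $i$-th digit of $\lambda$ is one. The same parabola was used by \citet{kortenkamp1997} to construct $0/1$-polytopes with large shadows.

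The difficulty is that the output is a sum of local terms, whereas $z^2$ couples all digits of $z$. The field therefore has to encode a whole computation of $z^2$ that can be checked locally. How large $N$ can be depends on which circuits fit into the Cayley graph.

A \emph{circuit} has input nodes and gates. Each gate computes a Boolean function of at most two earlier nodes, to which it is joined by wires. An \emph{$N$-bit squarer} is a circuit with inputs $z_1,\ldots,z_N\in\{0,1\}$, together with coefficients $c_y\geq0$, such that for all inputs
\[
z^2=\sum_{\text{gates }y}c_y\cdot(\text{value of }y),\qquad z:=\sum_{i=1}^Nz_i2^{-i}.
\]
A \emph{layout with offsets $A\subseteq G$} is an injective map $\varphi$ from the nodes onto a $27$-separated subset of $G$ such that $\varphi(y)^{-1}\varphi(y')\in A$ for every wire from $y$ to $y'$.

\begin{lemma}\label{reduction}
Suppose that Assumption E holds, that $D\geq12$, and that an $N$-bit squarer has a layout with offsets $A\subseteq S^\ell$. For every $K\geq1$ there is a GCNN architecture with $\ell+30$ layers and at most $C(K+\ell)$ parameters whose pooled class shatters $KN$ inputs. The constant $C$ depends only on $k$, $m_0$ and $|A|$.
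\end{lemma}

In a general group we route the wires of a fast multiplication circuit through the Cayley graph, using a theorem of \citet{chuzhoy2012}. This is related to the embeddings of constraint systems in \citet{marx2010}.

\begin{lemma}\label{grouplayout}
There are a universal constant $\gamma$ and constants $c,\ell>0$, depending only on $k$, such that if $D\geq27$, some $N$-bit squarer with $N\geq cr/(D\log^\gamma r)$ has a layout with offsets $S^\ell$.
\end{lemma}

On the grid, no logarithm may be lost. We treat one coordinate as time and square by evaluation and interpolation, in the spirit of the mesh multiplier of \citet{preparata1983}.

\begin{lemma}\label{mesh}
For every $p\geq1$ there are $c_p>0$ and an integer $C_p$ with the following property. Let $Q=[n_1]\times\cdots\times[n_p]$ with $n_1=\max_in_i\geq C_p$. Then some $N$-bit squarer with $N\geq c_p|Q|$ can be placed injectively in $Q\times[C_pn_1]$ so that each wire has length one in the maximum norm.
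\end{lemma}

The factor $L$ comes from long wires. Steps of constant length together with steps of length about $L$ turn the image into a $2d$-dimensional box, with $d$ sides of order $L$ and $d$ sides of order $n/L$. A cross-section of this box has order $Ln^{d-1}$ points.

\section{Conclusion}
We determined the VC dimension of GCNNs that are max-pooled over local transformations, up to constants on grids and up to logarithmic factors on all finite groups. It depends on the geometry of the group through the ratio of order to diameter. The diameter also measures the gain of convolutional over fully connected networks of the same size.

These are worst-case results. The lower bounds use real-valued inputs and weights of high precision, which is unavoidable for the weights, since an architecture with $W$ weights of $B$ bits has only $2^{WB}$ members. The constants, and in particular the depth required in Theorem~\ref{lower}(i), are large. The exact power of $\log r$ for general groups remains open.

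\appendix
\section{Supplementary material}

\subsection{Proof of Theorem~\ref{upper}}
We use the following bound on sign patterns.

\begin{lemma}[{\citealp[Lemma 1]{bartlett1998}}]\label{warren}
Any $\tilde m\geq P$ polynomials of degree at most $L$ in $P$ real variables generate at most $2(2\mathrm e\tilde mL/P)^P\leq(12\tilde mL/P)^P$ sign vectors.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{counting}]
Put $P:=W+1$ and $V:=|S^R|$. Let $f_1,\ldots,f_m$ be shattered. We may assume $m\geq P$. Fix one of the at most $P^L$ architectures. After adding dummy variables, its parameters and the threshold $b$ range over $\R^P$.

For an input $f$, let $\phi_g(\tau)$ be the sum of the last-layer feature maps at $g$ when the network is applied to $T_\tau f$. It depends only on the restriction of $\tau$ to $gS^R$. For $X\subseteq G$, define
\[
\Phi_X(\tau|_{\partial X}):=\max_{\tau\text{ on }X^+\setminus\partial X}\ \sum_{g\in X}\phi_g(\tau).
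\]
Since $\partial G=\emptyset$, we have $\Phi_G=h^T(f)$. Let $X$ be the disjoint union of $X_1$ and $X_2$. Then $\partial X\subseteq\partial X_1\cup\partial X_2$. Moreover, $X_1^+\setminus\partial X_1$ is disjoint from $X_2^+$, and likewise with the indices exchanged. Hence
\begin{equation}\label{eq.dp}
\Phi_X(\tau|_{\partial X})=\max_{\tau\text{ on }(\partial X_1\cup\partial X_2)\setminus\partial X}\big(\Phi_{X_1}(\tau|_{\partial X_1})+\Phi_{X_2}(\tau|_{\partial X_2})\big).
\end{equation}

We partition $\R^P$ in at most $\kappa:=L+J+2$ stages. In each stage, every current cell is subdivided according to the signs of a list of polynomials of degree at most $L$. The list may depend on the cell.

\emph{One stage for each layer $\ell$.} Suppose that on each cell all values of the feature maps of layer $\ell-1$, for all inputs $T_\tau f_i$, are fixed polynomials of degree at most $\ell-1$. This holds for $\ell=1$. The arguments of $\sigma$ in \eqref{eq.layer} then form at most $mrWq^V$ distinct polynomials of degree at most $\ell$. Fixing their signs gives the same property for layer $\ell$. After these stages, all $\phi_g(\tau)$ are fixed polynomials on each cell.

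\emph{One stage for the singletons.} For each input and each $g$, list the differences of all ordered pairs of the at most $q^V$ polynomials $\phi_g(\tau)$. These are at most $mrq^{2V}$ polynomials. Their signs determine the maximizers, so all values of all $\Phi_{\{g\}}$ become fixed polynomials.

\emph{One stage for each $j=J,\ldots,1$.} For each input and each $X\in\mathcal P_{j-1}$ that is split in $\mathcal P_j$, at most $q^{2\beta_j}$ sums occur in \eqref{eq.dp}. List their pairwise differences, at most $mrq^{4\beta_j}$ in total. After this stage, all values of $\Phi_X$ with $X\in\mathcal P_{j-1}$ are fixed polynomials.

\emph{A final stage} uses the $m$ polynomials $h^T(f_i)-b$.

The labels are constant on each final cell. Thus $2^m$ is at most $P^L$ times the product of the bounds that Lemma~\ref{warren} gives for the stages. Take logarithms, divide by $P$ and write $x:=m/P$. This gives
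\[
x\leq L+\kappa\log(12Lrx)+L\log W+E,\qquad E:=\Big((L+2)V+4\sum_{j=1}^J\beta_j\Big)\log q.
\]
Since $\log y\leq y$, we have $\kappa\log x\leq x/2+\kappa\log(2\kappa)$. Therefore
\begin{equation}\label{eq.solve}
x\leq2L+2\kappa\log(24Lr\kappa)+2L\log W+2E,
\end{equation}
which implies the lemma.

The argument applies verbatim to minima. For the average over $\tau$, only the layer stages and the final stage are needed. Then \eqref{eq.solve} holds with $\kappa=L+1$ and $E=LV\log q$, as claimed in Remark~\ref{rem.variants}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{splitting}]
A geodesic of length $D$ contains $\lfloor D/(2\rho+1)\rfloor+1\geq D/(3\rho)$ points whose balls of radius $\rho$ are disjoint. Each ball has $|S^\rho|$ elements. This proves the first claim.

Put $s:=|X|$, $\omega:=r/D$ and $\Delta:=24R\omega\log r$. For any partition of $X$ we have $\partial X_i\subseteq\partial X\cup(X_1^+\cap X_2^+)$, and every point of $X^+\setminus X$ lies in $\partial X$. Besides the size bound, it therefore suffices to ensure
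\begin{equation}\label{eq.cut}
|X\cap X_1^+\cap X_2^+|\leq\Delta.
\end{equation}
If $s\leq\Delta$, split $X$ as evenly as possible.

Otherwise, let $u:=\lfloor s/(12R\omega)\rfloor$, so that $u\geq s/(24R\omega)\geq\log r$. By the first claim, a ball of radius $2Ru$ has at most $s/2$ points. Start with $Z=X$ and $Y=Y'=\emptyset$, and repeat the following step. Choose $z\in Z$ and put $B_i:=Z\cap zS^{2Ri}$ for $0\leq i\leq u$. As $|B_0|=1$ and $|B_u|\leq r$, some $i<u$ satisfies
\[
|B_{i+1}|\leq r^{1/u}|B_i|\leq\Big(1+\frac{\log r}u\Big)|B_i|.
\]
Here we used $2^y\leq1+y$ on $[0,1]$. Move $B_i$ from $Z$ to $Y$, and move $B_{i+1}\setminus B_i$ from $Z$ to $Y'$. Stop as soon as $|Y\cup Y'|\geq s/4$.

At that point $|Y\cup Y'|\leq3s/4$ and $|Y'|\leq|Y|(\log r)/u$. It follows that $|Y|\geq s/8$ and $|Y'|\leq\Delta$. By construction, the distance between $Y$ and $Z$ exceeds $2R$. Set $X_1:=X\cap Y^+$ and $X_2:=X\setminus X_1$. Then $Y\subseteq X_1\subseteq Y\cup Y'$, so both parts have at most $7s/8$ elements.

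A point of $X_1^+$ is within distance $2R$ of $Y$, so it is not in $Z$. A point of $X_2^+$ is not in $Y$, since $X_2\cap Y^+=\emptyset$. Hence $X\cap X_1^+\cap X_2^+\subseteq Y'$, which proves \eqref{eq.cut}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
(i) Split all non-singleton parts repeatedly by Lemma~\ref{splitting}. Since $(7/8)^6<1/2$, this gives a hierarchy with $J\leq\lceil6\log r\rceil$ and $\beta_j\leq24jR(r/D)\log r$. Thus $\sum_j\beta_j=O(L(r/D)\log^3r)$. Also $L|S^R|=O(L^2r/D)$ and $(L+J+\log r)^2=O(L(L+\log^3r))$. As $r/D\geq1$, Lemma~\ref{counting} gives the claim.

(ii) Halve the $d$ coordinates in cyclic order. We obtain a hierarchy with $J=d\lceil\log n\rceil$ in which the parts of $\mathcal P_j$ are boxes with sides at most $s_j:=n2^{-\lfloor j/d\rfloor}+1$. For a box $X$, every point of $\partial X$ is within distance $R$ of one of the $2d$ faces. Hence $\beta_j\leq2d(2R+1)(s_j+2R)^{d-1}$. For $d\geq2$ this yields
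\[
L|S^R|+\sum_{j=1}^J\beta_j=O\big(L^{d+1}+Ln^{d-1}+L^d\log n\big).
\]
If $L\leq\sqrt n$, both this expression and $(L+J+\log r)^2$ are $O(Ln^{d-1})$. Now apply Lemma~\ref{counting}.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

\begin{proof}[Proof of Lemma~\ref{reduction}]
We may assume $c_y\leq1$. Indeed, a gate with a larger coefficient is always zero because $z^2<1$, so its coefficient can be replaced by zero.

\emph{Step 1: an independent set problem.} We use the consistency graph of \citet{feige1996}. A \emph{state} of an input node is a value in $\{0,1\}$. A state of a gate is an assignment of values to its arguments. Each node has at most four states, and each state determines a value of the node.

Form a graph whose vertices are all states of all nodes, together with one isolated vertex. Join any two states of the same node. For each wire from $y$ to $y'$, join a state of $y$ and a state of $y'$ if they disagree on the value of $y$. Let $\nu$ be the number of nodes plus one. An independent set has at most $\nu$ vertices. Those with exactly $\nu$ vertices consist of the isolated vertex and the states in the computation on one input $z$.

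Give each vertex $x$ a number $t_x\in[-1,2]$. It is $2^{-i}$ for the state $1$ of the $i$-th input, $-c_y$ for each state of a gate $y$ with value $1$, $2$ for the isolated vertex, and $0$ otherwise. Put $\mu:=2\nu$. For $\lambda\in[0,1]$, let $\omega_\lambda:[-1,2]\to[0,\mu+2]$ be the piecewise linear interpolation of
\[
\omega_\lambda(-1)=\mu-1,\quad\omega_\lambda(0)=\mu,\quad\omega_\lambda(1)=\mu+2\lambda,\quad\omega_\lambda(2)=\mu-\lambda^2,
\]
and give $x$ the weight $\omega_\lambda(t_x)$. By \eqref{eq.parabola}, the independent set that belongs to $z$ has weight $\nu\mu-(z-\lambda)^2\geq\nu\mu-1$. An independent set with fewer than $\nu$ vertices has weight at most $(\nu-1)(\mu+2)=\nu\mu-2$. Consequently, if the state $0$ of the $i$-th input is deleted, the maximal weight of an independent set is
\begin{equation}\label{eq.mwis}
\nu\mu-\min_{z:\,z_i=1}(z-\lambda)^2.
\end{equation}

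\emph{Step 2: placing the graph in $G$.} Since $D\geq12$, there are $u_0=e,u_1,\ldots,u_4$ on a geodesic with $\dist(u_i,u_j)=3|i-j|$. Place the states of the node $y$ at distinct points among $\varphi(y)u_0,\ldots,\varphi(y)u_3$. Place the isolated vertex at $\varphi(y)u_4$ for one node $y$. This identifies the vertices with a $3$-separated set $X\subseteq G$. Equal or adjacent vertices $x,x'$ satisfy $x^{-1}x'\in A'$, where
\[
A':=\big\{u_i^{-1}au_j:\ a\in A\cup A^{-1}\cup\{e\},\ 0\leq i,j\leq4\big\}.
\]
The set $U:=SA'S\subseteq S^{\ell+26}$ is symmetric and contains $e$.

Color $X$ greedily with at most $|(SUS)^2|$ colors, so that distinct $x,x'$ with $x^{-1}x'\in(SUS)^2$ have different colors. The \emph{type} $\theta(x)$ consists of the color of $x$ and the set of colors of all vertices equal or adjacent to $x$. An ordered pair of types \emph{clashes} if the color of the second belongs to the set of the first. The number of types and the size of $U$ are bounded in terms of $k$ and $|A|$.

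For $x,x'\in X$, $g\in xS$ and $g'\in x'S$, we claim that
\begin{equation}\label{eq.clash}
x,x'\text{ are equal or adjacent}\iff g^{-1}g'\in U\text{ and }(\theta(x),\theta(x'))\text{ clashes}.
\end{equation}
The implication from left to right follows from the definitions. For the converse, $x'$ has the color of some $x''$ that is equal or adjacent to $x$. Both $x^{-1}x'$ and $x^{-1}x''$ lie in $SUS$. Hence $(x')^{-1}x''\in(SUS)^2$, and the coloring forces $x'=x''$.

\emph{Step 3: the inputs.} Choose disjoint closed intervals $I_{\theta,j}$ of positive length in the interior of $I$, one for each type $\theta$ and each $j=1,\ldots,K$. Choose affine bijections $\iota_{\theta,j}:[-1,2]\to I_{\theta,j}$. For $j\leq K$ and $i\leq N$, let $f_{j,i}$ be the spike input with
\[
v_x=\iota_{\theta(x),j}(t_x)
\]
at every $x\in X$ other than the state $0$ of the $i$-th input node.

\emph{Step 4: the network.} Let $\lambda_1,\ldots,\lambda_K\in[0,1]$. Choose non-negative continuous piecewise linear functions $\psi$ and $\chi_\theta$ that vanish outside $I$, have $O(K)$ breakpoints, and satisfy
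\[
\psi\circ\iota_{\theta,j}=\omega_{\lambda_j},\qquad\chi_\theta=\mathbf 1(\theta=\theta')\ \text{ on }I_{\theta',j}.
\]
Write $v$ for the first channel of the network input, and define
\[
F(g):=\sum_{u\in U\setminus\{e\}}\ \sum_{(\theta,\theta')\text{ clashing}}\sigma\big(\chi_\theta(v(g))+\chi_{\theta'}(v(gu))-1\big).
\]
With $\Lambda:=r(\mu+2)+1$, we let the last layer have the single feature map
\begin{equation}\label{eq.last}
\sigma\big(\Lambda|U|+\psi(v(g))-\Lambda F(g)\big).
\end{equation}

This is a GCNN. The first layer has $O(K)$ units $\sigma(v(g)-\xi)$, one for each breakpoint $\xi$. The second layer combines them into $\psi(v(g))$ and the $\chi_\theta(v(g))$. A layer can copy a non-negative feature map or shift it by an element of $S$. Hence $\ell+26$ further layers of bounded width make $\psi(v(g))$ and all $\chi_\theta(v(gu))$, $u\in U$, available at $g$. One more layer computes the summands of $F$, and a last one computes \eqref{eq.last}. There are $\ell+30$ layers and $O(K+\ell)$ parameters, and the architecture does not depend on the $\lambda_j$.

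\emph{Step 5: shattering.} Apply the network to $T_\tau f_{j,i}$. By Assumption E(a), at each position $g$ either $\psi$ and all $\chi_\theta$ vanish, or $g$ shows a spike $x$. In the latter case, $\psi$ returns the weight $\omega_{\lambda_j}(t_x)$ and the $\chi_\theta$ indicate the type of $x$. In particular, $F(g)$ is an integer between $0$ and $|U|$, so the argument in \eqref{eq.last} is non-negative. The output is therefore
\[
r\Lambda|U|+\sum_g\psi(v(g))-\Lambda\sum_gF(g).
\]

If $F$ does not vanish identically, this is less than $r\Lambda|U|$, which is the output when all spikes are erased. By \eqref{eq.clash}, $F$ vanishes exactly when no spike is shown twice and the shown spikes form an independent set. By Assumption E(b), every independent set of spikes occurs in this way. Now \eqref{eq.mwis} gives
\[
h^T(f_{j,i})=r\Lambda|U|+\nu\mu-\min_{z:\,z_i=1}(z-\lambda_j)^2.
\]
Given labels $\varepsilon_{j,i}\in\{0,1\}$, take $\lambda_j=\sum_i\varepsilon_{j,i}2^{-i}$. The minimum is zero if $\varepsilon_{j,i}=1$ and at least $4^{-N}$ otherwise. The threshold $b=r\Lambda|U|+\nu\mu-4^{-N}/2$ realizes the labels.
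\end{proof}

For Lemma~\ref{grouplayout} we use the theorem of \citet{chuzhoy2012} on routing between grouped terminals, in the case where all vertices are terminals.

\begin{lemma}[\citealp{chuzhoy2012}]\label{routing}
There are universal constants $C_0,\gamma_0$ with the following property. Let $0<\alpha\leq1$, and consider a graph with $r\geq2$ vertices in which at least $\alpha|X|$ edges leave every set $X$ of at most $r/2$ vertices. Then the vertices can be partitioned into classes of size at most $C_0\alpha^{-1}\log^{\gamma_0}r$, such that any collection of vertex pairs having in total at most one endpoint in each class can be joined by paths that together use each edge at most $C_0$ times.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{grouplayout}]
\emph{Step 1: expansion.} The Cayley graph satisfies the hypothesis of Lemma~\ref{routing} with $\alpha=1/(2D)$. We recall the standard argument, see \citet{babai1992}. If $|X|\leq r/2$, the average of $|Xg\setminus X|$ over $g\in G$ is $|X|(1-|X|/r)\geq|X|/2$. Take $g=s_1\cdots s_D$ with $s_i\in S$ for which it is at least this large. Since $|Xg\setminus X|\leq\sum_i|Xs_i\setminus X|$, some $s_i$ accounts for at least $|X|/(2D)$ edges leaving $X$.

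\emph{Step 2: routing the wires.} Choose one vertex from each class in Lemma~\ref{routing}. Greedily keep a $54$-separated subset containing at least a fraction $k^{-53}$ of them, and call its elements terminals. There are at least $c'r/(D\log^{\gamma_0}r)$ terminals, with $c'=c'(k)>0$.

By \citet{schoenhage1971}, there are $N$-bit squarers with $O(N\log^2(2N))$ nodes. After inserting copy gates, we may assume that every node meets at most four wires. Put $\gamma:=\gamma_0+2$ and $N:=\lceil cr/(D\log^\gamma r)\rceil$ with $c$ small. If $N=1$, one input and one copy gate at distance $27$ form the required layout. Otherwise, the nodes can be assigned to distinct terminals. The wires split into at most seven matchings, and we route each by Lemma~\ref{routing}. Every element of $G$ then lies on at most $7C_0k$ of the paths.

\emph{Step 3: shortening the wires.} Extend the terminals to a maximal $27$-separated set $Y$, and map each element of $G$ to a nearest point of $Y$. This map fixes $Y$, moves points by at most $26$, and has fibers of size at most $k^{26}$. Apply it to the paths and erase loops. We obtain simple paths in $Y$ with the same endpoints and with steps of length at most $53$. No two consecutive points on them are both terminals. Each point of $Y$ lies on at most $b$ of these paths, for an integer $b=b(k)$.

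Cut the interior of each path into consecutive blocks of $2b$ points and a remainder of fewer than $2b$ points. Each block contains at least $b$ non-terminals, and each point lies in at most $b$ blocks. By Hall's theorem, the blocks have distinct non-terminal representatives. Subdivide each wire by copy gates at the representatives of its blocks. All nodes now occupy distinct points of $Y$, and each wire spans at most $4b$ steps of a path. This is a layout with offsets $S^{212b}$.
\end{proof}

\begin{remark}
Lemma~\ref{routing} can be avoided at the price of a factor $r^{\eta}$, for any fixed $\eta>0$ and large $r$. Let the circuit have $\nu\leq r^{1-\eta}/(D+1)$ nodes. Place them one after another, each uniformly among the points at distance at least $54$ from the earlier ones. At least $r/2$ points are available at every step. Fix a shortest path from $e$ to each group element, and route the wires along left translates of these paths.

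For independent uniform endpoints, such a path meets a given point with probability at most $(D+1)/r$. Hence $j$ given wires of one matching all meet this point with probability at most $(4(D+1)/r)^j$. For $j=\lceil2/\eta\rceil$, the union bound over points, matchings and sets of wires is at most $7r(4r^{-\eta})^j<1$. So for some placement each point lies on fewer than $7j$ paths, and Step 3 applies with constants that also depend on $\eta$.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{mesh}]
All implied constants depend only on $p$. Put a one-bit register at each point of $Q$. In one \emph{step}, every register is overwritten by a Boolean function of at most two registers within distance one of it. The functions may depend on the register and the step. Initially, each register holds an input bit or zero. A computation with $\kappa$ steps unrolls to a circuit in $Q\times[\kappa+1]$ with wires of length one. It suffices to construct a squarer that takes $O(n_1)$ steps.

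\emph{Permutations.} The registers can be permuted arbitrarily in at most $2\sum_in_i$ steps \citep{alon1994}. On a line of length $n_i$, odd-even transposition sorting needs $n_i$ steps. By K\"onig's edge coloring theorem, each permutation of $Q'\times[n_p]$ factors into a permutation within the lines, one within the copies of $Q'$, and another within the lines. The bound follows by induction on $p$.

\emph{Arithmetic.} Let $t:=6p$, let $M$ be a large power of two, and put $N:=M^t\log M$. Expanding the integer $2^Nz$ in base $M$ gives
\[
2^Nz=\Pi\big(M,M^M,\ldots,M^{M^{t-1}}\big),
\]
where $\Pi$ is a polynomial in $t$ variables, of degree less than $M$ in each, whose coefficients are the base-$M$ digits. Therefore $z^2$ is a fixed non-negative linear combination of the binary digits of the coefficients of $\Pi^2$. These coefficients are less than $M^{t+2}$. It is thus enough to compute them modulo a prime $\pi$ between $M^{t+2}$ and $2M^{t+2}$.

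Store $\Pi$ as an array of $(2M)^t$ residues, padded with zeros. Evaluate it on $[2M]^t$ one variable at a time, square all entries, and interpolate one variable at a time. This takes $2t+1$ rounds. In each round the array is divided into $(2M)^{t-1}$ lines of $2M$ residues, and each line is either squared entrywise or multiplied by a fixed matrix modulo $\pi$. With schoolbook arithmetic, one line is processed by a fixed sequence of $O(M^2\log^2M)$ binary Boolean operations on $w:=C'M\log M$ registers, where $C'$ is an integer depending on $p$.

\emph{Placement.} Let $M$ be the largest power of two with $2^tC'M^t\log M\leq|Q|$. Then $N\geq c_p|Q|$. Since $|Q|\leq n_1^p$, we have $M^6\leq n_1$. By taking $C_p$ large, we may assume that $M$ is as large as needed. In particular $w\leq n_1$, so $Q$ contains at least $|Q|/(2w)\geq(2M)^{t-1}$ disjoint segments of $w$ consecutive registers in the first direction.

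Before each round, permute the registers so that each line of the array has a segment of its own. All segments then work in parallel. One Boolean operation takes $O(w)$ steps, because a permutation of the segment brings the operands next to the target. The arithmetic of a round thus takes $O(M^3\log^3M)=O(n_1)$ steps. Including the permutations, the $2t+1$ rounds take $O(n_1)$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
(i) Since $r\leq k^D$, we have $D\geq27$ for large $r$. Apply Lemma~\ref{reduction} to the layout from Lemma~\ref{grouplayout}, with $K$ a small constant multiple of $W$.

(ii) Put $a:=\lfloor(L-57)/27\rfloor\geq1$ and $b:=\lfloor n/(27a)\rfloor$. From $27a\leq L\leq\sqrt n$ we get $b\geq\lfloor\sqrt n\rfloor\geq a$ and $ab\geq n/54$. The map
\[
[a]^d\times[b]^d\to\Z_n^d,\qquad(u,u')\mapsto27(u+au'),
\]
is injective and has a $27$-separated image. Points at distance one in the maximum norm are sent to points whose difference lies in
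\[
A:=\big\{27(\delta+a\delta'):\delta,\delta'\in\{-1,0,1\}^d\big\}\subseteq S^\ell,\qquad\ell:=27(a+1).
\]
We have $|A|\leq9^d$ and $\ell+30\leq L$.

Let $p:=2d-1$, $b':=\lfloor b/C_p\rfloor$, $a':=\min\{a,b'\}$ and $Q:=[b']^{d-1}\times[a']^d$. After reordering coordinates, $Q\times[C_pb']$ is contained in $[a]^d\times[b]^d$. For large $n$, Lemma~\ref{mesh} therefore gives a layout with offsets $A$ of an $N$-bit squarer with
\[
N\geq c_p|Q|\geq c'a^db^{d-1}\geq c''Ln^{d-1}.
\]
Since $W\geq CL$, Lemma~\ref{reduction} applies with $K$ a small constant multiple of $W$, and the claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{dnn}}
For the upper bound, argue as in Lemma~\ref{counting}. Use one stage with at most $mWq^r$ polynomials for each layer, one stage with at most $mq^{2r}$ differences to determine the maxima, and the final stage. The computation that leads to \eqref{eq.solve} gives $m=O(WL(r\log q+\log W))$.

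For the lower bound, take a maximal $3$-separated set $\{x_0,\ldots,x_N\}$, so that $N+1\geq r/k^2$. Choose $\xi_1<\cdots<\xi_K$ in the interior of $I$. For $1\leq i\leq N$ and $1\leq j\leq K$, let $f_{j,i}$ have a spike of height $\xi_j$ at $x_0$, no spike at $x_i$, and spikes of height $\xi_1$ at the remaining points of the set. Let $\lambda_1,\ldots,\lambda_K\in[0,1)$ have $N$ binary digits each. Let $\chi$ and $\psi$ vanish outside the interior of $I$ and interpolate linearly the values $\chi(\xi_1)=1$ and $\psi(\xi_j)=2+\lambda_j$, respectively. With $v$ the first input channel, consider
\[
\sigma\big(1-|\psi(v(x_0))-2-z|\big),\qquad z:=\sum_{l=1}^N2^{-l}\chi(v(x_l)).
\]
This is a DNN with widths $3N+1,\,2,\,K+3,\,2,\,1$. Its second layer holds $z$ and $\sigma(v(x_0)-\min I)$, and its third layer holds $z$ and the $K+2$ units needed for $\psi$. It has $O(r^2+K)$ parameters.

By Assumption E, the transformations of $f_{j,i}$ with $v(x_0)\in I$ produce exactly the $N$-digit numbers $z$ with $z_i=0$. All other transformations give output zero. The pooled output is thus $1$ if the $i$-th digit of $\lambda_j$ is zero, and at most $1-2^{-N}$ otherwise. Hence the $KN$ inputs are shattered. Taking $K$ to be a small constant multiple of $W$ completes the proof. \qed

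\end{document}
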